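# Exact and Contractive Reach-Avoid Value Functions That Are as Smooth as the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted reach-avoid value function of Li et al. has a contractive Bellman operator and is positive exactly on the reach-avoid set. It is Lipschitz continuous when the discount factor is below $1/L_f$, where $L_f$ is the Lipschitz constant of the dynamics, but it need not be differentiable for any discount factor. We extend their result to every order of smoothness, for discrete-time games with compact control and disturbance sets. Suppose that the dynamics and the individual reward and constraint functions have globally Lipschitz state derivatives up to order $k-1$. We construct exact, monotone, contractive one-step backups whose fixed points have the same regularity. One version uses any discount factor $\mu$ with $\mu L_f^k<1$ and raises rewards and constraints to a power $p>k$. Another works for all $k$ and $L_f$ at once, with values that decay faster than exponentially in the reaching time. A lower bound for all contractive one-step backups shows that both thresholds are optimal up to endpoints, and that the superexponential decay is unavoidable.

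**Index Terms:** Reachability, dynamic programming, reinforcement learning.

## I. Introduction

A robot working among people or other vehicles needs to know from which states it can finish its task safely, whatever the disturbance does. These states form the *reach-avoid (RA) set*. In high dimensions, this set is usually represented by the sign of a value function that is learned from a Bellman equation.

Li et al. [1] gave a discounted value function $V_\gamma$ with three properties suited to learning. It is *exact*, meaning positive precisely on the RA set. Its Bellman operator is a contraction. It is also Lipschitz continuous if $\gamma L_f<1$. However, deterministic policy gradient methods [2], which are used to learn it, differentiate the value function, and $V_\gamma$ can have kinks even when all problem data are analytic. Softening the maxima and minima in the usual way moves the zero level set, so exactness is lost.

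We show that exactness and contraction are compatible with any order of smoothness. Like the backup in [1], ours reads only the current rewards and constraints and the values at the successor states. Our contributions are as follows.

1) We construct a monotone contraction with an exact fixed point $W$, which lies between $\lambda V_{\lambda\gamma}$ and $V_\gamma$ for any prescribed $\lambda\in(0,1)$. It keeps the Lipschitz guarantee of [1] (Section IV).

2) Assume that the data have globally Lipschitz state derivatives up to order $k-1$. We prove that $W$ has this regularity locally wherever $W\ne0$, for every $\gamma\in(0,1)$. Suitable transforms of $W$ have it on all of $\mathbb R^n$, and they are again exact fixed points of monotone contractions. For power transforms with exponent $p>k$, the condition on the resulting discount factor $\mu$ is $\mu L_f^k<1$. For a flat transform, no condition on the discount factor is needed (Section V).

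3) We prove that every exact, contractive one-step backup with this regularity guarantee must discount at least at the rate $L_f^{-k}$, when $L_f>1$ (Section VI).

## II. Related works

**Discounted reachability.** Discounting was used in [3], [4] to obtain contractive approximations of reachability Bellman equations. The exact formulation and its Lipschitz bound are due to [5], [1], which are the closest works to ours. Continuous-time counterparts appear in [6], [7]. Theiler and Kantaros [8] bound what any stationary contractive safety backup can achieve, by comparing states that observe the same margins. Our lower bound uses this comparison idea and adds a regularity requirement.

**Regularity of value functions and certificates.** For cumulative rewards under a fixed policy, Harder and Peitz [9] prove Hölder continuity, and they obtain differentiability by adding Gaussian noise to the system. Conditions of the form $\mu L_f^k<1$ are familiar from the $C^r$ section theorem [10], where the recursion is smooth to begin with. Converse theorems provide smooth Lyapunov-barrier functions in continuous time [11] and continuous RA certificates for disturbance-free systems in discrete time [12]. To our knowledge, no earlier work gives a differentiable, exact fixed point of a contraction for RA games.

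**Smooth maxima and minima.** Log-sum-exp relaxations give smooth but conservative barrier functions [13]. Sign-preserving smooth connectives with finitely many arguments are known from Rvachev's R-functions [14] and from temporal logic [15]. We need an operation that also handles a continuum of arguments, is nonexpansive, and can be iterated indefinitely. We borrow the tree of exponential weights from algorithmic chaining [16]. Our derivative bounds are modeled on those of the regularized distance [17, Ch. VI], and flattening a function near its zero set is a standard step in converse Lyapunov theory [18].

## III. Problem Formulation

Consider the system
$$x_{t+1}=f(x_t,u_t,d_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,\quad d_t\in\mathcal D,$$
where $\mathcal U$ and $\mathcal D$ are nonempty compact subsets of Euclidean spaces. Throughout, $f$ is continuous and is $L_f$-Lipschitz in $x$.

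The target set is $\mathcal T=\{r>0\}$ and the constraint set is $\mathcal C=\{c>0\}$, where $r=\min_{i\in I}r_i$ and $c=\min_{i\in I}c_i$ for a finite set $I$. The functions $r_i,c_i$ are $L_0$-Lipschitz and bounded. After rescaling, we assume $|r_i|,|c_i|\le1$. With control policies $u=\pi(x)$ and disturbance policies $d=\phi(x,u)$, the RA set is
$$\mathcal R=\{x_0:\ \exists\pi\ \forall\phi\ \exists T<\infty,\ \ x_T\in\mathcal T\text{ and }x_0,\dots,x_T\in\mathcal C\}.$$

A function is of class $C^{k-1,1}$ if it and its derivatives up to order $k-1$ are globally Lipschitz. The following assumption is used only where stated.

**Assumption $A_k$.** Each $r_i$ and $c_i$ is of class $C^{k-1,1}$. The map $f$ and its $x$-derivatives up to order $k-1$ exist and are Lipschitz on $\mathbb R^n\times\mathcal U\times\mathcal D$.

For $\gamma\in(0,1)$, the value function $V_\gamma$ of [1] is the unique bounded fixed point of the $\gamma$-contraction
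$$B_\gamma[V](x)=\min\Big\{c(x),\max\big\{r(x),\ \gamma\sup_u\inf_dV(f(x,u,d))\big\}\Big\}.$$
Write $v^\pm=\max\{\pm v,0\}$, and set $B_\gamma^\pm[Y]=(B_\gamma[\pm Y])^\pm$ for bounded $Y\ge0$. These operators are monotone $\gamma$-contractions, and $(B_\gamma[V])^\pm=B^\pm_\gamma[V^\pm]$. Their fixed points are therefore $V_\gamma^\pm$.

We include a proof of the exactness statement of [1], since the definition of $\mathcal R$ does not assume a uniform reaching time.

**Lemma 1.** *For every $\gamma\in(0,1)$, $\{V_\gamma>0\}=\mathcal R$.*

*Proof.* The iterates $(B_\gamma^+)^t[0]$ are continuous and increase to $V_\gamma^+$. Their positivity sets $\mathcal R_t$ are open and increasing, with $\mathcal R_0=\emptyset$ and
$$\mathcal R_{t+1}=\mathcal C\cap\big(\mathcal T\cup\{x:\exists u\ \forall d,\ f(x,u,d)\in\mathcal R_t\}\big).$$
Let $\mathcal R_\infty=\bigcup_t\mathcal R_t=\{V_\gamma>0\}$. On $\mathcal R_\infty\setminus\mathcal T$, the controller can always decrease the least index $t$ with $x\in\mathcal R_t$. Hence $\mathcal R_\infty\subseteq\mathcal R$.

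Now let $x\in\mathcal C\setminus\mathcal R_\infty$, so that $x\notin\mathcal T$. For every $u$, the compact set $f(x,u,\mathcal D)$ lies in no $\mathcal R_t$, so it does not lie in $\mathcal R_\infty$. The disturbance can thus keep the state outside $\mathcal R_\infty\supseteq\mathcal T\cap\mathcal C$ for as long as the state stays in $\mathcal C$. Hence $x\notin\mathcal R$. ∎

**Running example, passing left or right.** Let $f=x+u+d$ on $\mathbb R$, with $|u|\le3$, $|d|\le1$, $c\equiv1$ and $r(x)=\tanh(x^2-1)$. Substitution into the Bellman equation gives
$$V_\gamma(x)=\max_{t=0,1,\dots}\gamma^t\,r(|x|+2t).$$
At $x=0$ the maximum is attained at some $t\ge1$, where $r'(2t)>0$. So $V_\gamma(x)\ge V_\gamma(0)+b|x|$ near $0$, for some $b>0$. Thus $V_\gamma$ has a kink inside $\mathcal R$ for every $\gamma$. Since $V_\gamma(0)>0$, taking powers does not remove it.

## IV. A Smooth Reach-Avoid Value Function

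We write $B_\gamma$ as a single max-min, approximate that max-min with a fixed additive error, and then restore its sign by integrating over all scales.

Let $\mathcal A=\mathcal U\sqcup\{*\}$ and $\mathcal E=(\mathcal D\sqcup\{*\})\times I$. We embed both in some $\mathbb R^\nu$, placing the copies of $\mathcal U$, $\mathcal D$ and $*$ at mutual distance at least $1$. An *array* is a bounded function on $\mathcal A\times\mathcal E$, and scalar functions act on arrays entrywise. Define
$$z_V(x)(a,e)=\begin{cases}c_i(x),&e=(*,i),\\ r_i(x),&a=*,\ e=(d,i),\\ \gamma V(f(x,u,d)),&a=u,\ e=(d,i).\end{cases}$$
With $m(z)=\sup_a\inf_ez(a,e)$, we have $B_\gamma[V](x)=m(z_V(x))$.

**A soft max-min.** Let $X\in\{\mathcal A,\mathcal E\}$, and enclose $X$ in a half-open cube. The *cells of level $j$* are the nonempty intersections of $X$ with the dyadic subcubes of generation $j$. Each cell has at most $2^\nu$ children. Set $\tau_j=1/(8\nu(j+1)^2)$.

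Given a bounded $g:X\to\mathbb R$ and a depth $J$, assign $g_Q=\sup_Qg$ to each cell $Q$ of level $J$. For cells of level $j<J$, put
$$g_Q=\tau_j\log\sum_{Q'\text{ child of }Q}\exp(g_{Q'}/\tau_j).\tag{1}$$
Passing from depth $J$ to $J+1$ raises the root value by an amount in $[0,\tau_J\nu\log2]$. These bounds sum to less than $1/4$. The root values therefore converge to a number $\sigma_X(g)\in[\sup g,\sup g+1/4]$. Define
$$S(w)=\sigma_{\mathcal A}\big(a\mapsto-\sigma_{\mathcal E}(-w(a,\cdot))\big).$$
This functional is monotone, commutes with adding constants, and satisfies $|S-m|\le1/4$. The dual functionals $S^*(w)=-S(-w)$ and $m^*(w)=-m(-w)$ are related in the same way.

**Restoring the sign.** Fix $\lambda\in(0,1)$ and let $\kappa=\sqrt\lambda$. Choose nondecreasing $C^\infty$ functions $h,\chi:\mathbb R\to[0,1]$ such that

- $h=0$ on $(-\infty,1]$ and $h=1$ on $[1/\kappa,\infty)$;
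- $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[3/4,\infty)$.

Define
$$P(z)=\kappa\int_0^\infty\chi\big(S(h(z/s))\big)\,ds,\qquad G(z)=P(z)-P^*(-z),\tag{2}$$
where $P^*$ is defined with $S^*$ in place of $S$.

A *profile* is an odd increasing homeomorphism $\psi$ of $\mathbb R$ that is convex on $[0,\infty)$. An example is $\psi_p(s)=\operatorname{sgn}(s)|s|^p$ with $p\ge1$. Our Bellman operators are
$$\tilde B[V](x)=G(z_V(x)),\qquad \tilde B^\psi[V]=\psi\circ\tilde B[\psi^{-1}\circ V].\tag{3}$$
The functional $G$ does not depend on $f$, on the functions $r_i,c_i$, or on $k$.

**Lemma 2.** *The functional $P$ is monotone, and for every array $z$ and $\eta\ge0$:*

*(a) $\kappa^2m(z)^+\le P(z)\le\kappa\, m(z)^+$;*

*(b) $P(z+\eta)\le P(z)+\kappa\eta$;*

*(c) $P(\max\{z,P(z)\})=P(z)$.*

*The same holds for $P^*$ with $m^*$. For every profile $\psi$, the functional $G^\psi=\psi\circ G\circ\psi^{-1}$ is monotone and nonexpansive in the supremum norm.*

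*Proof.* Monotonicity is inherited from $h$, $S$ and $\chi$. Since $m(h(z/s))=h(m(z)/s)$, the integrand in (2) equals $1$ for $s\le\kappa m(z)$ and $0$ for $s\ge m(z)$. This proves (a).

For $s>\eta$, we have $h((z+\eta)/s)\le h(z/(s-\eta))$ entrywise. Indeed, the left side vanishes if $z+\eta\le s$, and otherwise $(z+\eta)/s\le z/(s-\eta)$. Integrating over $s>\eta$, and bounding the integrand by $1$ on $(0,\eta]$, gives (b).

For (c), let $t=P(z)\le\kappa m(z)^+$. For $s\ge t$, the arrays $h(z/s)$ and $h(\max\{z,t\}/s)$ coincide. For $s<t$, both integrands equal $1$. The proofs for $P^*$ are identical.

Now let $y'\le y+\eta$ be arrays. Put $z=\psi^{-1}(y)$, $t=P(z)$ and $b=\psi^{-1}(\psi(t)+\eta)-t$. Concavity of $\psi^{-1}$ on $[0,\infty)$ gives
$$\psi^{-1}(y')\le\psi^{-1}\big(\psi(\max\{z,t\})+\eta\big)\le\max\{z,t\}+b.$$
By (b) and (c), $P(\psi^{-1}(y'))\le t+b$, that is, $\psi(P(\psi^{-1}(y')))\le\psi(t)+\eta$. Thus $\psi\circ P\circ\psi^{-1}$ is nonexpansive, and so is $\psi\circ P^*\circ\psi^{-1}$.

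By (a), at most one of the two terms of $G$ is nonzero. This proves $|G^\psi(y)-G^\psi(y')|\le\|y-y'\|_\infty$ unless the two values have opposite signs. In that case, (a) shows that $G^\psi$ has the sign of $m$ and that $|G^\psi|\le|m|$. Hence
$$|G^\psi(y)-G^\psi(y')|\le|m(y)-m(y')|\le\|y-y'\|_\infty.\qquad∎$$

**Theorem 1 (Contraction mapping).** *Let $\gamma,\lambda\in(0,1)$. The operator $\tilde B$ is a monotone $\gamma$-contraction on bounded functions. Denote its fixed point by $W$. For every profile $\psi$, the operator $\tilde B^\psi$ is a monotone $\gamma$-contraction with fixed point $\psi\circ W$. For $\psi=\psi_p$, it is a $\gamma^p$-contraction.*

*Proof.* We have $\tilde B^\psi[V](x)=G^\psi(y)$, where the entries of $y$ are $\psi(c_i(x))$, $\psi(r_i(x))$ and $\psi(\gamma\psi^{-1}(V(f(x,u,d))))$. Convexity gives
$$\psi(\gamma s')-\psi(\gamma s)\le\gamma(\psi(s')-\psi(s))\qquad(0\le s\le s').$$
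So the odd increasing map $v\mapsto\psi(\gamma\psi^{-1}(v))$ is $\gamma$-Lipschitz. For $\psi_p$, this map is $v\mapsto\gamma^pv$. Lemma 2 now gives the contraction claims, with $\tilde B=\tilde B^{\psi_1}$. The fixed point is read off from (3). ∎

The next result shows that smoothing changes neither the RA set nor, up to the factor $\lambda$, the rate of discounting.

**Theorem 2 (Exactness).** *Let $\gamma,\lambda\in(0,1)$. Then*
$$\lambda V_{\lambda\gamma}^\pm\le W^\pm\le V_\gamma^\pm,\qquad\{W>0\}=\mathcal R.\tag{4}$$
*The function $W$ is uniformly continuous, and it is $L_0$-Lipschitz if $\gamma L_f\le1$. From any $x_0\in\mathcal R$, every policy $\pi(x)\in\arg\max_u\min_dW(f(x,u,d))$ reaches $\mathcal T$ safely within $\log W(x_0)/\log\gamma$ steps, for all disturbances.*

*Proof.* Lemma 2(a) gives
$$\lambda B_\gamma^\pm[W^\pm]\le W^\pm\le B_\gamma^\pm[W^\pm].$$
The operators $\lambda B_\gamma^\pm$ and $B_\gamma^\pm$ are monotone contractions with fixed points $\lambda V_{\lambda\gamma}^\pm$ and $V_\gamma^\pm$. Iterating the two inequalities and applying Lemma 1 proves (4).

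If $V$ is $K$-Lipschitz, then $\tilde B[V]$ is $\max\{L_0,\gamma L_fK\}$-Lipschitz, because $G$ is nonexpansive. Both continuity claims follow from the uniform convergence $\tilde B^t[0]\to W$.

Finally, $W(x)>0$ implies $W(x)\le B_\gamma[W](x)$. So $x\in\mathcal C$, and either $x\in\mathcal T$ or $W(f(x,\pi(x),d))\ge W(x)/\gamma$ for all $d$. Since $W\le1$, the time bound follows. ∎

## V. Regularity of the New RA Value Function

### A. Derivatives of the soft max-min

We work with finite versions of the construction and obtain bounds that do not depend on their size. Choose one point in each cell of level $J$, which gives finite sets $\mathcal A_J$ and $\mathcal E_J$. Let $\sigma_{X,J}$ be the root value of (1) when each cell of level $J$ is assigned the value of $g$ at its chosen point. Define $S_J,m_J,P_J,G_J$ accordingly, for arrays on $\mathcal A_J\times\mathcal E_J$. Lemma 2 still applies, since its proof uses only the monotonicity of $S$ and the bound $|S-m|\le1/4$.

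Although the temperatures $\tau_j$ tend to zero, the derivatives of $S_J$ depend only logarithmically on the Lipschitz constants of the arrays.

**Lemma 3.** *Let $\Lambda\ge3$. Let $w,v_1,\dots,v_l$ be real $\Lambda$-Lipschitz arrays on $\mathcal A_J\times\mathcal E_J$, with $\|v_i\|_\infty\le1$. Then*
$$|D^lS_J(w)[v_1,\dots,v_l]|\le C_l(\log\Lambda)^{3(l-1)},$$
*where $C_l$ is independent of $J$, $\Lambda$ and the arrays. Bounds of the same form hold for $\chi\circ S_J$ and $\chi\circ S_J^*$.*

*Proof.* We extend $S_J$ to complex arrays and apply Cauchy's estimate.

First consider one node of (1). Suppose the imaginary parts of $\zeta_1,\zeta_2,\dots$ lie in an interval of length $t\tau$, where $t<1$. Define
$$\ell(\zeta)=\zeta_1+\tau\operatorname{Log}\sum_i\exp((\zeta_i-\zeta_1)/\tau).$$
The summands lie in a convex sector of angle $t$ that contains the positive real axis. Their sum lies in the same sector, and its real part is at least $\cos t$ times the sum of their moduli. Therefore $\ell$ is holomorphic, $\operatorname{Im}\ell$ lies in the convex hull of the $\operatorname{Im}\zeta_i$, and $\sum_i|\partial_i\ell|\le1/\cos t$.

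For a complex function $g$ on $X_J$, let $\omega_j(g)$ be the largest oscillation of $\operatorname{Im}g$ within a cell of level $j$. The set
$$\Omega_X=\Big\{g:\sum_{j<J}\omega_j(g)/\tau_j<1\Big\}$$
is open and convex. Apply the previous paragraph from the leaves to the root, with $t_j=\omega_j(g)/\tau_j$. It shows that $\sigma_{X,J}$ is holomorphic on $\Omega_X$ and that $|\operatorname{Im}\sigma_{X,J}(g)|\le\|\operatorname{Im}g\|_\infty$. Since $\prod_j\cos t_j\ge1-\frac12\sum_jt_j^2\ge\frac12$, it is also $2$-Lipschitz on $\Omega_X$ in the supremum norm.

Cells of level $j$ have diameter at most $C2^{-j}$. There is a constant $b\in(0,1]$ such that $\eta=b(\log\Lambda)^{-3}$ satisfies
$$\sum_{j\ge0}\tau_j^{-1}\min\{2\eta,\ 4C\Lambda2^{-j}\}<1.\tag{5}$$
To see this, split the sum at $j_0=\lceil K\log\Lambda\rceil$. The terms with $j\ge j_0$ sum to $O(\Lambda2^{-j_0/2})$, which is below $1/2$ for a large constant $K$. The other terms sum to at most $16\nu b(K+1)^3$, which is below $1/2$ for small $b$.

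Let $\mathcal O$ be the open set of complex arrays $w'$ with Lipschitz constant below $2\Lambda$ and $\|\operatorname{Im}w'\|_\infty<\eta$. By (5), each row $-w'(a,\cdot)$ lies in $\Omega_{\mathcal E}$. The function $a\mapsto-\sigma_{\mathcal E,J}(-w'(a,\cdot))$ is then $4\Lambda$-Lipschitz, and its imaginary part is smaller than $\eta$ in modulus. By (5) again, it lies in $\Omega_{\mathcal A}$. Thus $S_J$ is holomorphic and $4$-Lipschitz on $\mathcal O$.

The function $\zeta\mapsto S_J(w+\sum_i\zeta_iv_i)-S_J(w)$ is therefore holomorphic and bounded by $4\eta$ on the polydisc $|\zeta_i|<\eta/l$. Cauchy's estimate bounds its mixed derivative at $0$ by $4\eta(l/\eta)^l$, as required. The last claim follows from the chain rule and $S_J^*(w)=-S_J(-w)$. ∎

### B. Derivatives of the value function

Write $|\nabla^jV|=\sup_{\|\xi\|=1}|\partial_\xi^jV|$. By polarization, this is equivalent to the multilinear norm of $\nabla^jV$.

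**Theorem 3 (Smoothness).** *Let $k\ge1$, suppose that $A_k$ holds, and let $\gamma,\lambda\in(0,1)$. Let $\alpha$ be the least number $\alpha\ge1$ with $\gamma^\alpha L_f\le1$.*

*(a) $W$ is locally of class $C^{k-1,1}$ on $\{W\neq0\}$. For every $\varepsilon>0$ there is a constant $C$ such that, on this set,*
$$|\nabla^jW|\le C|W|^{1-j\alpha-\varepsilon},\qquad1\le j\le k.$$
*For $j=k$ the bound holds almost everywhere.*

*(b) Let $p>k\alpha$. Let $\psi$ be a profile that is $C^k$ on $(0,\infty)$ and satisfies $|\psi^{(l)}(s)|=O(s^{p-l})$ on $(0,1]$ for $0\le l\le k$. Then $\psi\circ W$ is of class $C^{k-1,1}$ on $\mathbb R^n$.*

*Proof.* **Step 1: smooth approximations.** Mollify $f,r_i,c_i$ in $x$ at scale $1/J$. This preserves $L_f$ and the bounds $|r_i|,|c_i|\le1$. Uniformly in $J$, the $x$-derivatives of orders $1,\dots,k$ are bounded, and those of orders $0,\dots,k-1$ are Lipschitz in $(u,d)$.

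Let $\tilde B_J$ be the operator built from the mollified data and $G_J$. It is a $\gamma$-contraction. Let $\mathcal F$ be the set of all iterates $\tilde B_J^t[0]$, for all $J$ and $t$. Its members are continuous and bounded by $1$.

The arrays $z_W(x)$, $x\in\mathbb R^n$, are bounded by $1$ and equicontinuous, by $A_k$ and the uniform continuity of $W$. Mollification changes them by an amount that tends to $0$ uniformly. By construction, $S_J\to S$ uniformly on equicontinuous families. For fixed $s_0>0$, the integrands in (2) thus converge uniformly for $s\in[s_0,1]$. They vanish for $s>1$, and the range $s<s_0$ contributes at most $s_0$. Hence $\|\tilde B_J[W]-W\|_\infty\to0$, and
$$\|\tilde B_J^J[0]-W\|_\infty\le\gamma^J+\frac{\|\tilde B_J[W]-W\|_\infty}{1-\gamma}\longrightarrow0.\tag{6}$$

**Step 2: differentiating one backup.** In Steps 2 and 3 the data are the mollified ones. We show by induction on $t$ that each member of $\mathcal F$ is $C^\infty$ off its zero set.

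Suppose $V=\tilde B_J^t[0]$ has this property, and let $V'=\tilde B_J[V]$. Since $h$ vanishes on $(-\infty,1]$, the functions
$$H_s(x)=h(\gamma V(x)/s),\qquad w_s(x)=h(z_V(x)/s)$$
are smooth in $(x,s)\in\mathbb R^n\times(0,\infty)$.

Fix $x_0$ with $\theta=V'(x_0)>0$. Points with $V'(x_0)<0$ are treated identically, using $-z_V$ and $S_J^*$. Put $z=z_V(x_0)$, $m_0=m_J(z)$ and $F=\chi\circ S_J$. For $x$ near $x_0$, the integrand $F(w_s(x))$ equals $1$ when $s\le\kappa m_0/2$ and $0$ when $s\ge2m_0$. So $V'$ is smooth near $x_0$.

For each $s\notin[\kappa m_0,m_0]$, the integrand is constant near $x_0$. Writing $\partial$ for the derivative at $x_0$ along a unit vector, we obtain
$$\partial^jV'=\kappa\int_{\kappa m_0}^{m_0}\partial^j\big[F(w_s)\big]\,ds.\tag{7}$$
By Lemma 2(a), $\theta\le s\le\theta/\lambda$ throughout this integral. The same argument shows that, for every array $v$,
$$DP_J(z)[v]=\kappa\int_{\kappa m_0}^{m_0}DF(w_s)\big[h'(z/s)\,v/s\big]\,ds,\qquad|DP_J(z)[v]|\le\kappa\|v\|_\infty.\tag{8}$$
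The inequality follows from monotonicity and Lemma 2(b).

**Step 3: uniform weighted bounds.** For $1\le j\le k$ and $\varepsilon\in(0,1]$, let
$$N_{j,\varepsilon}(V)=\sup_{\{V\ne0\}}|V|^{j\alpha-1+\varepsilon}|\nabla^jV|,\qquad N_{j,\varepsilon}(0)=0.$$
We prove by induction on $j$ that $N_{j,\varepsilon}$ is bounded on $\mathcal F$ for every $\varepsilon$.

Fix $j$ and $\varepsilon$, and set $\delta=\varepsilon/(2j)$. We use the induction hypothesis for $N_{i,\delta/j}$ with $i<j$. Keep the notation of Step 2, and suppose that $N=N_{j,\varepsilon}(V)<\infty$. The constants below do not depend on $J,t,x_0,s$ or $N$.

The derivatives of $H_s$ vanish where $V\le\theta$. Elsewhere, the chain rule expresses $\nabla^iH_s$ as a sum of terms
$$h^{(l)}(\gamma V/s)\,(\gamma/s)^l\,\nabla^{i_1}V\otimes\dots\otimes\nabla^{i_l}V,\qquad i_1+\dots+i_l=i.$$
For $i\le j$, a term in which all the orders are below $j$ is $O(\theta^{-i\alpha-\delta})$. The only other term occurs for $i=j$ and $l=1$, and it is $O(N\theta^{-j\alpha-\varepsilon})$.

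The entries of $w_s$ are $H_s(f(x,u,d))$, $h(r_i(x)/s)$ and $h(c_i(x)/s)$. Derivatives of order $l\le j$ of the last two kinds are $O(\theta^{-l})$. Since $\theta\le1\le\alpha$, we obtain three facts.

First, $\|\partial^iw_s\|_\infty\le C\theta^{-i\alpha-\delta}$ for $1\le i<j$.

Second, for $0\le i<j$, the array $\partial^iw_s$ is $\Lambda$-Lipschitz on $\mathcal A_J\times\mathcal E_J$, where
$$\Lambda=C(1+N)\theta^{-j\alpha-1}\ge3.$$
Within a copy of $\mathcal U\times\mathcal D$, this follows from the bounds on the derivatives of $H_s$ up to order $j$ and the Lipschitz dependence of $f,\partial f,\dots,\partial^{j-1}f$ on $(u,d)$. Different pieces of the index set are at distance at least $1$, so the supremum bound suffices between them.

Third,
$$\partial^jw_s=h'(z/s)\,v/s+O(\theta^{-j\alpha-\delta}).\tag{9}$$
Here $v$ equals $\gamma\nabla^jV(f)[\partial f,\dots,\partial f]$ at the successor entries with $\gamma V(f(x_0,u,d))>\theta$, and it is zero at all other entries. The array $v$ does not depend on $s$. Since $V(f)>\theta/\gamma$ on its support,
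$$\|v\|_\infty\le\gamma L_f^jN(\theta/\gamma)^{1-j\alpha-\varepsilon}=(\gamma^\alpha L_f)^j\gamma^\varepsilon N\theta^{1-j\alpha-\varepsilon}\le N\theta^{1-j\alpha-\varepsilon}.\tag{10}$$

By the chain rule, $\partial^j[F(w_s)]$ is the sum of $DF(w_s)[\partial^jw_s]$ and terms
$$D^lF(w_s)[\partial^{i_1}w_s,\dots,\partial^{i_l}w_s],\qquad l\ge2,\quad i_1+\dots+i_l=j.$$
Divide each argument $\partial^iw_s$ by its bound $C\theta^{-i\alpha-\delta}\ge1$ and apply Lemma 3. Each term with $l\ge2$ is then at most $C(\log\Lambda)^{3j}\theta^{-j\alpha-j\delta}$ in modulus. The error in (9) contributes no more than this, because $F$ is $\|\chi'\|_\infty$-Lipschitz.

The interval in (7) has length at most $\theta/\lambda$. Combining (7)–(10) therefore gives
$$|\partial^jV'|\le\kappa N\theta^{1-j\alpha-\varepsilon}+C(\log\Lambda)^{3j}\theta^{1-j\alpha-\varepsilon/2}.$$
Since $(\log\Lambda)^{3j}\le C\sqrt{1+N}\,\theta^{-\varepsilon/2}$, we conclude that
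$$N_{j,\varepsilon}(V')\le\kappa N+C\sqrt{1+N}.$$
Because $\kappa<1$, there is an $N_*$ with $\kappa N_*+C\sqrt{1+N_*}\le N_*$. Induction on $t$ gives $N_{j,\varepsilon}\le N_*$ on $\mathcal F$. This completes the induction on $j$.

**Step 4: passing to the limit.** Near a point where $W\ne0$, the approximations in (6) are eventually bounded away from zero. Step 3 and the Arzelà–Ascoli theorem give (a).

For (b), choose $\varepsilon\in(0,1]$ with $p>k(\alpha+\varepsilon)$. For $V\in\mathcal F$ and $0\le j\le k$, Step 3 and the chain rule give
$$|\nabla^j(\psi\circ V)|\le C|V|^{p-j(\alpha+\varepsilon)}\quad\text{on }\{V\ne0\}.$$
These derivatives thus extend continuously by zero to $Z=\{V=0\}$.

The extensions are the true derivatives. Indeed, let $g$ be one of them, of order below $k$, and let $x\in Z$ and $y\notin Z$. Apply the mean value inequality between $y$ and the last point of $Z$ on the segment from $x$ to $y$. It gives $|g(y)|=o(\|y-x\|)$.

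Hence the functions $\psi\circ V$, $V\in\mathcal F$, are uniformly bounded in $C^k(\mathbb R^n)$. Now (6) and the Arzelà–Ascoli theorem prove (b). ∎

The proof works because the backup ignores successors whose value is below $\theta/\gamma$. The highest derivative is then inherited only from states of larger value, and the remaining terms depend on it only through a logarithm.

We now apply Theorem 3 to power profiles and to the flat profile
$$\psi_\infty(s)=\int_0^s\exp\big(-\log^2(1+1/|t|)\big)\,dt.$$
Let $V_\mu^{(p)}$ denote the value function of [1] with discount factor $\mu$, reward $\psi_p\circ r$ and constraint $\psi_p\circ c$. These data describe the same sets $\mathcal T$ and $\mathcal C$.

**Corollary 1 (Exact, contractive and smooth).** *Suppose that $A_k$ holds, and let $\lambda\in(0,1)$.*

*(a) Let $\mu\in(0,1)$ satisfy $\mu L_f^k<1$, let $p>k$, and take $\gamma=\mu^{1/p}$. Then $\tilde B^{\psi_p}$ is a monotone $\mu$-contraction. Its fixed point $V$ is of class $C^{k-1,1}$ and satisfies*
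$$\{V>0\}=\mathcal R,\qquad\lambda^p\big(V^{(p)}_{\lambda^p\mu}\big)^\pm\le V^\pm\le\big(V^{(p)}_\mu\big)^\pm.$$

*(b) For every $\gamma\in(0,1)$, $\tilde B^{\psi_\infty}$ is a monotone $\gamma$-contraction whose fixed point is exact and of class $C^{k-1,1}$. The backup does not depend on $k$ or $L_f$. If $A_k$ holds for all $k$, the fixed point is $C^\infty$ and each of its derivatives is bounded.*

*Proof.* In (a), $\alpha=\max\{1,\ p\log L_f/\log(1/\mu)\}$, so $k\alpha<p$. Also, $\psi_p\circ V_\beta=V^{(p)}_{\beta^p}$ for every $\beta\in(0,1)$, since both solve the same Bellman equation. Now apply Theorems 1–3.

In (b), $\psi_\infty'$ is positive and increasing on $(0,\infty)$, so $\psi_\infty$ is a profile. It and all its derivatives vanish at $0$ faster than any power. Theorem 3(b) therefore applies for every $k$ and $\alpha$. ∎

**Running example (continued).** Here $\mathcal R=\mathbb R$ and $A_k$ holds for all $k$. So $W$ itself is $C^\infty$, for every $\gamma$.

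**Remark 1.** 1) Every open set is the positivity set of a bounded smooth function with bounded derivatives. Corollary 1 thus places no restriction on the open sets $\mathcal T$ and $\mathcal C$. 2) The proof of Theorem 3 works in any norm on $\mathbb R^n$. For $f=Ax+g(u,d)$, one may therefore replace $L_f$ by any number above the spectral radius of $A$. 3) For a parametrized policy $\pi_\vartheta$, we can treat $\vartheta$ as a constant state and take $\mathcal U$ to be a point. If this closed loop satisfies $A_k$ in $(x,\vartheta)$, Corollary 1(b) gives a policy value of class $C^{k-1,1}$ in $(x,\vartheta)$. It is positive exactly when $\pi_\vartheta$ succeeds from $x$ against all disturbances.

## VI. The Trade-off Between Smoothness and Discounting

Corollary 1 obtains smoother value functions by discounting more heavily. We now show that every one-step design must do so.

Take $|I|=1$. A *local contractive backup* is a function $\Psi(r,c,q)$ of two numbers and a bounded function $q$ on $\mathcal U\times\mathcal D$, which is $\beta$-Lipschitz in $q$ for some $\beta<1$. Its Bellman equation is
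$$V(x)=\Psi\big(r(x),c(x),V(f(x,\cdot,\cdot))\big).\tag{11}$$
Both $B_\gamma$ and $\tilde B^\psi$ have this form. We do not assume that $\Psi$ is monotone.

Call $x_0$ a *$(T,\rho)$-state* if every trajectory from $x_0$ has $c(x_t)=1$ for all $t$, $r(x_T)=\rho$, and $r(x_t)=-1$ for $t\ne T$. For $\rho>0$, such a state reaches the target in $T$ steps with margin $\rho$, and $V_\gamma(x_0)=\gamma^T\rho$.

**Theorem 4 (Lower bound).** *Let $L>1$ and $k\ge1$, and let $\Psi$ be a local contractive backup. Suppose that, for every scalar system with $L_f\le L$ that satisfies all the assumptions $A_1,A_2,\dots$, equation (11) has a bounded exact solution that is locally of class $C^{k-1,1}$. Then there is a constant $K$ such that, in every system, every bounded solution of (11) satisfies*
$$V(x)\le K\rho^kL^{-kT}$$
*at each $(T,\rho)$-state with $0<\rho\le1/2$.*

*Proof.* For a real number $v$, viewed as a constant function, write $\Psi_\rho(v)=\Psi(\rho,1,v)$.

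We first show that $\Psi_\rho(0)=0$ for $\rho\in[-1,0]$. Take $f=Lx$, $c\equiv1$, and a smooth $r$ equal to $\rho$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then $\mathcal R=(0,\infty)$, so exactness and continuity give $V(0)=0$. Equation (11) at $x=0$ is the claim.

Now consider any system and any bounded solution $V$. Let $Z$ be the set of states from which every trajectory has $(r,c)=(-1,1)$ at all times. This set is forward invariant and $\Psi_{-1}(0)=0$, so $\sup_Z|V|\le\beta\sup_Z|V|$. Hence $V=0$ on $Z$. By induction on $T$, the value at every $(T,\rho)$-state equals
$$v(T,\rho)=\Psi_{-1}^T(\Psi_\rho(0)).$$
This number does not depend on the system, and it is zero for $\rho\le0$.

It remains to bound $v(T,\rho)$ in one system. Take $f=Lx$ and $c\equiv1$ again. Choose $y_0$ and $b>0$ with $[y_0-b/2,y_0+b/2]\subset(1,L)$. Choose a smooth $r$ that equals $-1$ outside $(1,L)$ and satisfies $r(y_0+b\rho)=\rho$ for $|\rho|\le1/2$.

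Then $L^{-T}(y_0+b\rho)$ is a $(T,\rho)$-state. So $V$ vanishes on an interval ending at $L^{-T}y_0$, and its first $k-1$ derivatives vanish at that point. Let $K_0$ be a Lipschitz constant of $V^{(k-1)}$ on $[0,L]$. Taylor's theorem gives
$$v(T,\rho)\le\frac{K_0}{k!}\,(b\rho L^{-T})^k.\qquad∎$$

Suppose a backup as in Theorem 4 assigns at least a constant times $\rho^p\mu^T$ to $(T,\rho)$-states. Then $p\ge k$ and $\mu L^k\le1$. Conversely, for any $p>k$ and $\mu L^k<1$, Corollary 1(a) attains the value $\lambda^p\rho^p(\lambda^p\mu)^T$ or more, with $\lambda$ arbitrarily close to $1$. Both thresholds are therefore optimal up to endpoints.

For $k=1$, this shows that no local contractive backup can relax the discount condition of [1] beyond equality. It also shows that a backup which works for all $k$, or for all $L$, must have values that decay faster than every exponential in $T$, as those of Corollary 1(b) do.

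## VII. Conclusion and Future Work

We have constructed exact, monotone and contractive RA backups whose fixed points are of class $C^{k-1,1}$ under $A_k$, and we have determined how much discounting this requires. For $k\ge2$, we leave open whether the endpoint rate $\rho^kL_f^{-kT}$ can be attained.

Our results concern the exact operator and make no claim about training speed. The derivative bounds depend on $\lambda$ and on the input dimensions, and evaluating $G$ requires a tree over the input sets and a scalar integral. Sampled versions of this backup, and their use with the certification methods of [1], are natural next steps.
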